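# Gap to the Gilbert–Varshamov Bound of Doubly-Generalized LDPC Ensembles: A Quadratic Exponent and Its Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ensemble relative minimum distance of binary doubly-generalized LDPC (D-GLDPC) codes is the first point at which the growth rate of the average weight distribution becomes nonnegative. We optimize it over all unstructured irregular ensembles of fixed design rate whose component codes have length at most $D$. The smallest possible gap to the Gilbert–Varshamov bound is $2^{-\Theta(D^2)}$. If only one side of the Tanner graph is generalized, the gap is at least $2^{-O(D)}$. The constant multiplying $D^2$ is bounded from both sides at every rate. For rates up to $3/10$, its limit superior is shown to equal an explicit multiple of the largest asymptotic product of rate and relative distance of binary linear codes.

## I. Introduction

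Gallager's low-density parity-check (LDPC) ensembles approach the Gilbert–Varshamov (GV) bound as their degrees grow [1]. A gap $\varepsilon$ is reached with degree $O(\log(1/\varepsilon))$; see also [2]. It is natural to ask whether stronger component codes give faster convergence.

In a generalized LDPC code [3], the single parity-check (SPC) codes at the check nodes (CNs) are replaced by arbitrary linear codes. In a D-GLDPC code [4], the repetition codes at the variable nodes (VNs) are also replaced, by arbitrary linear encoders. Flanagan, Paolini, Chiani and Fossorier [5], [6] derived an expression for the growth rate of the weight distribution of irregular D-GLDPC ensembles. They used it to evaluate the ensemble relative minimum distance of examples with cyclic, systematic and antisystematic VN encoders. That analysis applies to a given ensemble, and leaves open how large this distance can be made.

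Other sparse-graph families are known to approach the GV bound. Barg and Zémor [7] proved this for bipartite-graph codes with long random component codes at rates up to $0.202$, and hypergraph codes were treated in [8]. With punctured nodes, the bound can even be met at finite degree [9], [10]. Such nodes are not part of the ensembles of [5], in which every VN input is transmitted. For these ensembles we know of no earlier gap that decays faster than exponentially in the degree, and of no general lower bound on the gap.

In this paper, degree $\Theta(\sqrt{\log(1/\varepsilon)})$ is shown to be necessary and sufficient for the ensemble relative minimum distance to come within $\varepsilon$ of the GV bound, at any fixed design rate. This speed requires generalized CNs, generalized VNs and nonsystematic encoders together. For rates up to $3/10$, we also identify the optimal constant in the exponent, as a limit superior, with an extremal constant of binary linear codes. The lower bounds on the gap concern the ensemble distance as defined in [5], and make no claim about individual codes. The constructions also guarantee the true minimum distance of almost every long code in the ensemble.

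## II. Preliminaries and Notation

All codes are binary, $\log$ has base $2$, and $|\cdot|$ denotes Hamming weight. The binary entropy function is $h$, and $h^{-1}$ takes values in $[0,1/2]$. For $x\ge0$ we write $\hat x=(1-x)/(1+x)$.

We use the ensembles of [5]. A VN type $t\in I_v$ has a $k_t\times q_t$ generator matrix $G_t$ of rank $k_t\ge1$. A CN type $t\in I_c$ has a linear code $C_t$ of length $s_t$ and redundancy $j_t$. The fractions of edges attached to these types are the rational numbers $\lambda_t$ and $\rho_t$. The $E$ sockets on the two sides are matched uniformly at random. A codeword is a choice of VN inputs whose encoded outputs satisfy every CN. The ensemble has *degree at most $D$* if all $q_t,s_t\le D$.

Put
$$r=\sum_{t\in I_v}\frac{\lambda_tk_t}{q_t},\qquad \mu=\sum_{t\in I_c}\frac{\rho_tj_t}{s_t}.$$
The block length is $N=rE$, where $1/D\le r\le1$, and the design rate is $R=1-\mu/r$. Throughout, $R\in(0,1)$ is a fixed rational number and $\delta=h^{-1}(1-R)$ is the GV distance. Thus $\mu=rh(\delta)$.

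The local enumerators are $A_t(z)=\sum_{\mathbf c\in C_t}z^{|\mathbf c|}$ and $B_t(x,y)=\sum_{\mathbf u}x^{|\mathbf u|}y^{|\mathbf uG_t|}$. Let $W_t$ be the weight enumerator of $C_t^\perp$, and define
$$a(z)=\sum_t\frac{\rho_t}{s_t}\log A_t(z),\quad b(x,y)=\sum_t\frac{\lambda_t}{q_t}\log B_t(x,y),\quad \Gamma(z)=\sum_t\frac{\rho_t}{s_t}\log W_t(z).$$
As in [5], the expected number of codewords of weight $w$ that place ones on exactly $\ell$ edges is
$$\mathrm{Coeff}\big[2^{Eb(x,y)},x^wy^\ell\big]\;\mathrm{Coeff}\big[2^{Ea(z)},z^\ell\big]\Big/\binom E\ell. \tag{1}$$
This identity is the only result of [5] that we use.

The MacWilliams identity gives
$$a(z)=\log(1+z)-\mu+\Gamma(\hat z). \tag{2}$$
Writing $y^c=\frac{1+y}2(1+(-1)^c\hat y)$ for each output bit $c$ gives, similarly,
$$B_t(x,y)=(1+x)^{k_t}\Big(\frac{1+y}2\Big)^{q_t}\sum_{\mathbf v\in\mathbb F_2^{q_t}}\hat y^{|\mathbf v|}\,\hat x^{|G_t\mathbf v^T|}. \tag{3}$$
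Finally, for $0<p<1$ and $z>0$, Pinsker's inequality gives
$$\log(1+z)-p\log z-h(p)\ge\tfrac12(1-2p-\hat z)^2. \tag{4}$$
The left side of (4) vanishes at $z=p/(1-p)$.

## III. Optimal Gap of General Irregular D-GLDPC Code Ensembles

Let $N_w$ be the number of codewords of weight $w$. For rational $\gamma$, the growth rate per code bit is
$$H(\gamma)=\limsup_{N\to\infty}\frac1N\log\mathbb E[N_{\gamma N}],$$
where $N$ ranges over block lengths with $\gamma N\in\mathbb Z$. The *ensemble relative minimum distance* is
$$\gamma^*=\inf\{\gamma>0:H(\gamma)\ge0\}.$$
This is the parameter $\alpha^*$ of [5], normalized by the block length. Define
$$g_D=\inf(\delta-\gamma^*),$$
the infimum being over all ensembles of design rate $R$ and degree at most $D$.

For $0<u\le1$, let
$$\kappa(u)=\limsup_{s\to\infty}\ \max_{[s,j,d]}\ \min\Big\{\frac js,u\Big\}\frac ds,\qquad \kappa_{\rm GV}(u)=\max_{0\le v\le u}v\,h^{-1}(1-v).$$
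The first maximum is over linear codes of length $s$, with $j$ the dimension and $d$ the minimum distance. In particular, $\kappa(1)$ is the largest asymptotic product of rate and relative distance. Also put
$$\Lambda=\frac1{1-R}\log\frac1{1-2\delta}.$$

**Theorem 1.** *For every rational $R\in(0,1)$, we have $g_D=2^{-\Theta(D^2)}$ as $D\to\infty$. More precisely:*

*(a)* $\displaystyle\limsup_{D\to\infty}D^{-2}\log(1/g_D)\le\Lambda\,\kappa(1-R)$.

*(b)* $\displaystyle\liminf_{D\to\infty}D^{-2}\log(1/g_D)\ge\Lambda\,\kappa_{\rm GV}(1-R)$.

*(c) If $R\le3/10$, then* $\displaystyle\limsup_{D\to\infty}D^{-2}\log(1/g_D)=\Lambda\,\kappa(1)$.

If the GV bound is asymptotically tight for binary linear codes, then (a) and (b) coincide at every rate. Part (c) needs no such hypothesis. The constructions use one CN type and at most two VN types.

**Theorem 2.** *Consider an ensemble of design rate $R$ and degree at most $D$, where $D\ge2$. If all VNs are repetition codes, or all CNs are SPC codes, then $\delta-\gamma^*\ge2^{-O(D)}$. If all VN encoders are systematic, then $\delta-\gamma^*\ge2^{-O(D\log D)}$. The implied constants depend only on $R$.*

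Both theorems are proved in Section IV.

## IV. Proof of the Main Results

We first prove the lower bounds on the gap. We then construct the VN encoders, analyze the resulting ensembles, and supply two choices of CN code.

### A. Lower bounds on the gap

**Lemma 1.** *Let $P_t$ be distributions on the VN inputs and $Q_t$ distributions on the codes $C_t$, such that*
$$\sum_t\frac{\lambda_t}{q_t}\mathbb E_{P_t}|\mathbf uG_t|=\sum_t\frac{\rho_t}{s_t}\mathbb E_{Q_t}|\mathbf c|=p,\qquad \sum_t\frac{\lambda_t}{q_t}\mathbb E_{P_t}|\mathbf u|=r\gamma'.$$
*Writing $\mathrm{Ent}$ for entropy, put*
$$S=\sum_t\frac{\lambda_t}{q_t}\mathrm{Ent}(P_t)+\sum_t\frac{\rho_t}{s_t}\mathrm{Ent}(Q_t)-h(p).$$
*If $S>0$, then $\gamma^*\le\gamma'$.*

*Proof.* Since $\gamma'=0$ forces $S=0$, we have $\gamma'>0$. Suppose the distributions are rational. In (1), count only local configurations having exactly these empirical distributions. For suitably divisible $E$, this gives $\mathbb E[N_{\gamma'N}]\ge2^{ES-O(\log E)}$, so $H(\gamma')>0$.

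In general, the families with equal edge fractions on the two sides form a rational polytope. Its rational points are dense, and $S$ and $\gamma'$ are continuous on it. ∎

The next lemma builds on Gallager's observation [1] that a sum of $w$ independent Bernoulli$(\gamma)$ bits has bias $(1-2\gamma)^w$.

**Lemma 2.** *Let $0<\gamma<1/2$ and $\sigma=1-2\gamma$. Let $w_{t,i}$ be the weight of column $i$ of $G_t$, and put*
$$m=\sum_t\frac{\lambda_t}{q_t}\sum_{i=1}^{q_t}\sigma^{w_{t,i}},\qquad \eta(\gamma)=\min\Big\{\Gamma(m/2),\ \frac{(\sigma/2)^{2D}}{8D}\Big\}.$$
*If $rh(\gamma)-\mu+\eta(\gamma)>0$, then $\gamma^*\le\gamma$.*

*Proof.* We find distributions as in Lemma 1 with $\gamma'\le\gamma$ and $S\ge rh(\gamma)-\mu+\eta(\gamma)$.

Note that $\sigma^D\le m<1$. Independent Bernoulli$(\gamma)$ inputs give the edge fraction $p_V=(1-m)/2$. Let $p_C$ be the edge fraction given by uniform CN codewords. It is positive because $\mu<1$.

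*Case 1: $p_V\le p_C$.* Take these inputs, so that $p=p_V$. Take $Q_t(\mathbf c)\propto z^{|\mathbf c|}$, with $z\in(0,1]$ chosen by continuity to give edge fraction $p$. The CN entropy term is $a(z)-p\log z$. By (2) and (4),
$$S\ge rh(\gamma)-\mu+\Gamma(\hat z)+\tfrac12(m-\hat z)^2.$$
The last two terms are nonnegative. Their sum is at least $\Gamma(m/2)$ if $\hat z\ge m/2$, and at least $m^2/8\ge\sigma^{2D}/8$ otherwise.

*Case 2: $p_C<p_V$.* (This requires a CN coordinate that is identically zero.) Take $Q_t$ uniform and $p=p_C$. The function
$$f(x,y)=b(x,y)-r\gamma\log x-p\log y$$
tends to infinity as $x\to0$ or $y\to0$, so it has a minimizer $(x,y)$ in $(0,1]^2$. Take $P_t(\mathbf u)\propto x^{|\mathbf u|}y^{|\mathbf uG_t|}$.

If $y=1$, then $x=\gamma/(1-\gamma)$, and $\partial f/\partial y$ has the sign of $p_V-p>0$. This contradicts minimality. Hence $y<1$, and stationarity in $y$ says that the edge fraction is $p$. Minimality in $x$ gives $\gamma'\le\gamma$, with equality unless $x=1$. The VN entropy term is therefore $f(x,y)$.

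Keeping only $\mathbf v=\mathbf 0$ and one unit vector in (3), we obtain
$$b(x,y)\ge r\log(1+x)+\log(1+y)-1+\hat y\hat x^D/D.$$
Since $S=f(x,y)+1-\mu-h(p)$, two applications of (4) give
$$S\ge rh(\gamma)-\mu+\tfrac r2(\sigma-\hat x)^2+\tfrac12(1-2p-\hat y)^2+\hat y\hat x^D/D.$$
Here $1-2p>\sigma^D$ and $r\ge1/D$. According as $\hat x<\sigma/2$, or $\hat y<\sigma^D/2$, or neither, the corresponding one of the last three terms is at least $(\sigma/2)^{2D}/(8D)$. ∎

*Proof of Theorem 1(a) and Theorem 2.* The function $\eta$ is nonincreasing. For $0<\varepsilon\le\delta/2$ we have $rh(\delta-\varepsilon)-\mu\ge-\varepsilon h'(\delta/2)$. Lemma 2 therefore gives
$$\delta-\gamma^*\ge\min\{\delta/2,\ \eta(\delta)/h'(\delta/2)\}. \tag{5}$$
From now on $\sigma=1-2\delta$. The second term in the definition of $\eta(\delta)$ is $2^{-O(D)}$, so it remains to bound $\Gamma(m/2)$.

Call a CN type *heavy* if $j_t/s_t\ge(1-1/D)\mu$. Heavy types contribute at least $\mu/D$ to the sum defining $\mu$. Hence
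$$\sum_{t\text{ heavy}}\rho_t/s_t\ge\mu/D^2\ge(1-R)/D^3.$$
Let $d$ be the largest dual distance of a heavy type, and let $s$ and $j$ be the length and redundancy of that type. Since $\log(1+v)\ge v$ on $[0,1]$,
$$\Gamma(m/2)\ge(1-R)D^{-3}2^{-D}m^d. \tag{6}$$

The average column weight, over all edges, is at most $\sum_t\lambda_tk_t\le rD$. Jensen's inequality gives $m\ge\sigma^{rD}$. Heaviness and $\mu=r(1-R)\le1-R$ give
$$rd\le\frac{d\,\min\{j/s,\,1-R\}}{(1-1/D)(1-R)}. \tag{7}$$
The numerator is at most $(\kappa(1-R)+o(1))D$, uniformly over codes of length $s\le D$. Thus
$$m^d\ge\sigma^{Drd}\ge2^{-(\Lambda\kappa(1-R)+o(1))D^2}.$$
With (5) and (6), this proves Theorem 1(a).

For repetition VNs, $m=\sigma$, so $m^d\ge\sigma^D$. For SPC CNs, $j=1$ and $d=s$, so (7) gives $m^d\ge\sigma^{2D/(1-R)}$. For systematic encoders, each $G_t$ has at least $k_t$ columns of weight one. Then $m\ge r\sigma$, so $m^d\ge(\sigma/D)^D$. This proves Theorem 2. ∎

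### B. Variable nodes with nearly full columns

To meet the bound just proved, the columns of a $k$-row generator matrix should have weight close to $k$. The antisystematic SPC encoder of [5] has this property, but it leaves even-weight inputs essentially unchanged. We use the complement of a sparse random matrix, which has nearly full columns and also mixes its inputs well.

**Lemma 3.** *Fix $\bar r\in(0,1)$ and let $k=(\bar r+o(1))D$. For large $D$ there is a $k\times D$ matrix such that:*

1. *every column has weight at least $(1-2D^{-1/4})k$;*
2. *every nonzero input has output weight in $[3,D-1]$;*
3. *for $0\le x,y\le1$,*
$$B(x,y)\le1+(D+1)^{\sqrt D}\,y^{D^{3/4}/2}+2D^3(1+x)^k\Big(\frac{1+y}2\Big)^D. \tag{8}$$

*Proof.* Let the entries be independent, each equal to $0$ with probability $\zeta=D^{-1/4}$. By the Chernoff bound, property 1 fails with probability at most $De^{-\zeta k/3}=o(1)$.

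An input of weight $i\ge1$ produces independent output bits of bias $(2\zeta-1)^i$. Each bit takes each value with probability at least $\zeta$. The output weight therefore lies in $[\zeta D/2,\,D-\zeta D/2]$, except with probability $2e^{-\zeta D/8}$. There are at most $(D+1)^{\sqrt D}$ inputs with $1\le i\le\sqrt D$. With probability $1-o(1)$, all of their output weights lie in this interval.

For $i>\sqrt D$, each output word has probability at most $2^{-D}(1+e^{-2D^{1/4}})^D\le2^{1-D}$. By Markov's inequality and a union bound, with probability $1-o(1)$,
$$\mathrm{Coeff}[B,x^iy^l]\le2D^3\,2^{-D}\binom ki\binom Dl\quad\text{for all }i>\sqrt D\text{ and all }l.$$
Since $\bar r<1$, this bound is below $1$ for $l\in\{0,1,2,D\}$. Properties 2 and 3 follow. ∎

### C. Analysis of the ensemble

**Definition 1.** Consider CN codes of length $D$, for $D$ in an infinite set, with enumerators $A$ and $a=D^{-1}\log A$. The sequence is *admissible* with parameters $\bar\mu\in(0,1-R)$ and $\Delta>0$ if the following hold, where $\bar r=\bar\mu/(1-R)$.

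1. The redundancy is $(\bar\mu+o(1))D$, the minimum distance is at least $2$, and the dual distance is at least $d=(\Delta+o(1))D$.
2. For some constant $\theta$ with $0\le\theta<2^{1-\bar r}-1$, uniformly in $z\in[0,1]$,
$$a(z)\le\bar a(z)+o(1)z,\qquad \bar a(z)=\max\{\log(1+\theta z),\ \log(1+z)-\bar\mu\}. \tag{9}$$

Fix such parameters, and define
$$\bar b(x,y)=\max\{0,\ \bar r\log(1+x)+\log(1+y)-1\},$$
$$\Phi(x,y,z)=\bar b(x,y)-\bar r\delta\log x+\bar a(z)-\log(1+yz).$$
Two-branch exponents of this kind are familiar from random concatenated and graph codes [7], [11].

Put $y_0=2^{1-\bar r}-1$ and $y_1=2(1-\delta)^{\bar r}-1$, so that $\theta<y_0<y_1<1$. Since $1+\theta<2^{1-\bar\mu}$, the two branches of $\bar a$ cross at a single point $z_1\in(0,1)$. The first branch is the larger one for $z<z_1$.

**Lemma 4.** *For every $\omega\in(0,1)$ there are $x,y\in(0,1]$ and $z\in(0,1)$ with $yz=\omega$ and $\Phi(x,y,z)<0$.*

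*Proof.* For $0<z\le z_1$,
$$\Phi(1,y_0,z)=\log\frac{1+\theta z}{1+y_0z}<0.$$
This covers $\omega\le y_0z_1$.

For $y_1\le y<1$ and $z_1\le z<1$, the identity $\bar rh(\delta)=\bar\mu$ gives
$$\Phi\Big(\frac\delta{1-\delta},y,z\Big)=\log\frac{(1+y)(1+z)}{2(1+yz)}.$$
This is negative because $(1-y)(1-z)>0$, and it covers $\omega\ge y_1z_1$.

For $y_0\le y\le y_1$, define $x=x(y)$ by $(1+x)^{\bar r}(1+y)=2$. Then $\bar b=0$, and $x$ decreases from $1$ to $\delta/(1-\delta)$. Moreover,
$$\frac{d}{dy}(-\bar r\ln x)=\frac{(1+x)^{1+\bar r}}{2x}.$$
The right side decreases in $x$ on $(0,1]$, so it increases in $y$. The function $-\log(1+yz_1)$ is also convex. Hence $\Phi(x(y),y,z_1)$ is convex in $y$. It is negative at both endpoints by the first two cases, so it is negative throughout. ∎

**Lemma 5.** *Given an admissible sequence, there are numbers*
$$\varepsilon_D=2^{-(\Lambda\bar\mu\Delta+o(1))D^2}$$
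*and, for all large $D$ in the sequence, ensembles of degree $D$ and design rate $R$ with $\gamma^*\ge\delta-\varepsilon_D$. For each such $D$, a random member has minimum distance greater than $(\delta-\varepsilon_D)N$ with probability tending to $1$ as $N\to\infty$.*

*Proof.* Use the given code at every CN. This fixes $\mu$, and we put $r=\mu/(1-R)$, so that $r\to\bar r$. Mix VN encoders from Lemma 3, of dimensions $\lfloor rD\rfloor$ and $\lfloor rD\rfloor+1$, so that their average rate is $r$. The design rate is then exactly $R$.

Let $w=(\bar r+o(1))D$ be the least column weight, and put
$$m_0=(1-2\delta+2/D)^w,\qquad \varepsilon_D=5^Dm_0^d,\qquad \gamma=\delta-\varepsilon_D.$$
Then $\varepsilon_D$ has the stated size. For large $D$ we have $\varepsilon_D\le1/D$, and hence $(1-2\gamma)^w\le m_0$.

Let $Z_\ell$ be the expected number of codewords of weight at most $\gamma N$ that place ones on $\ell=pE$ edges. For $0<p\le1/2$, define
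$$\Psi(p)=\inf_{x,y,z\in(0,1]}\big\{b(x,y)-r\gamma\log x+a(z)-p\log(yz)-h(p)\big\}.$$
We claim that, for $0<p<1$,
$$Z_\ell\le(E+1)\,2^{E\Psi(\min\{p,1-p\})}. \tag{10}$$
For $p\le1/2$, bound the coefficients in (1), summed over weights up to $\gamma N$, by evaluating the polynomials at $x,y,z$. Then use $\binom E\ell\ge2^{Eh(p)}/(E+1)$. For $p>1/2$, evaluate at $x,1/y,1/z$ instead. Inversion changes the signs of $\hat y$ and $\hat z$, so (2) and (3) give
$$b(x,1/y)\le b(x,y)-\log y,\qquad a(1/z)\le a(z)-\log z.$$
This proves (10).

We next show that, for large $D$, $\Psi(p)<0$ on all of $(0,1/2]$. Write $\omega=p/(1-p)$. When $yz=\omega$, which is the fourth equation of the system in [5], we have
$$-p\log(yz)-h(p)=-\log(1+yz).$$
Fix $y_*\in(\theta,y_0)$, and define $\omega_1\in(0,1)$ by $\hat\omega_1=2^{-2/\Delta}$. The following four ranges cover $0<\omega\le1$.

*Range 1: $\omega\le D^{-11}$.* The VN and CN codes have minimum distances at least $3$ and $2$. Each has at most $D^l/l!$ words of weight $l$. Therefore
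$$b(1,y)\le D^2y^3,\qquad a(z)\le D^2z^2\qquad(y,z\le1/D). \tag{11}$$
Taking $(x,y,z)=(1,\omega^{2/5},\omega^{3/5})$ gives $\Psi(p)\le2D^2\omega^{6/5}-\omega<0$.

*Range 2: $D^{-11}\le\omega\le y_*z_1$.* Take $x=1$, $y=y_*$ and $z=\omega/y_*\ge D^{-11}$. Since $y_*<y_0$, (8) gives $b(1,y_*)\le D^{-12}$ for large $D$. By (9),
$$\Psi(p)\le D^{-12}+o(1)z-\log\frac{1+y_*z}{1+\theta z}\le-\Big(\frac{y_*-\theta}2-o(1)\Big)z<0.$$

*Range 3: $y_*z_1\le\omega\le\omega_1$.* This is a fixed compact subset of $(0,1)$. By varying $z$, each triple from Lemma 4 serves a neighborhood of its value of $\omega$. Finitely many pairs $(x,y)$ therefore give $\Phi\le-c$ on the whole range, for some $c>0$ independent of $D$. By (8) and (9), $b\le\bar b+o(1)$ and $a\le\bar a+o(1)$ uniformly. Since $\gamma\le\delta$ and $r\to\bar r$, we get $\Psi(p)\le-c+o(1)<0$.

*Range 4: $\omega\ge\omega_1$.* Here $m=1-2p=\hat\omega\le2^{-2/\Delta}$. Take $z=\omega$. By (2) and the dual distance,
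$$a(z)-p\log z-h(p)=-\mu+\Gamma(m)\le-\mu+2^Dm^d.$$
Take $x=\gamma/(1-\gamma)$. Then
$$b(x,y)-r\gamma\log x=rh(\gamma)+\sum_t\frac{\lambda_t}D\log\mathbb E\,y^{X_t},$$
where $X_t\in[0,D]$ is the output weight under independent Bernoulli$(\gamma)$ inputs. Its mean is at least $D(1-m_0)/2$. For $y=e^{-\nu}$ with $\nu\ge0$, Hoeffding's lemma gives
$$\frac1D\ln\mathbb E\,y^{X_t}-p\ln y\le-\frac{\nu(m-m_0)}2+\frac{\nu^2D}8.$$
Choose $\nu=2(m-m_0)_+/D$, where $(\cdot)_+$ denotes the positive part. Concavity of $h$ gives $rh(\gamma)-\mu\le-rh'(\delta)\varepsilon_D$. Hence
$$\Psi(p)\le-rh'(\delta)\varepsilon_D+2^Dm^d-\frac{(m-m_0)_+^2}{2D}.$$
If $m\le2m_0$, then $2^Dm^d\le4^Dm_0^d=o(\varepsilon_D)$. If $m>2m_0$, then
$$2^Dm^d\le2^{D-2(d-2)/\Delta}m^2\le\frac{m^2}{8D}\le\frac{(m-m_0)^2}{2D}.$$
In both cases $\Psi(p)<0$.

Now fix a large $D$. As an infimum of continuous functions, $\Psi$ is upper semicontinuous. It is therefore bounded above by a negative constant on each compact subset of $(0,1/2]$.

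By Lemma 3, every nonzero codeword has $0<p\le1-1/D$. A codeword of weight $\gamma'N$ has at least $\gamma'N/D$ nonzero VNs, so it has $p\ge r\gamma'/D$. Thus (10) gives $H(\gamma')<0$ for $0<\gamma'\le\gamma$, and $\gamma^*\ge\gamma$.

For the last assertion we must also sum over small $\ell$. For $p\le D^{-3}$, use (11) with $y=p^{1/3}$ and $z=p^{1/2}$, together with $\binom E\ell\ge p^{-\ell}$. This gives
$$Z_\ell\le\big(4^{D^2}(\ell/E)^{1/6}\big)^\ell.$$
Choose $p_*\in(0,D^{-3}]$ with $4^{D^2}p_*^{1/6}\le1/2$. By dominated convergence, $\sum_{1\le\ell\le p_*E}Z_\ell\to0$. The remaining terms have exponentially small sum by (10). Markov's inequality completes the proof. ∎

### D. Random check nodes

*Proof of Theorem 1(b).* Fix $\bar\mu\in(0,1-R)$, put $j=\lfloor\bar\mu D\rfloor$, and take a uniformly random $j\times D$ parity-check matrix. By the usual union bound, with probability $1-o(1)$ it has full rank and its row space has relative distance at least $h^{-1}(1-\bar\mu)-o(1)$.

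By Markov's inequality, with probability at least $1-1/D$ its kernel has at most $D^22^{-j}\binom Dl$ words of each weight $l\ge1$. For large $D$, such a kernel has no word of weight one, and
$$A(z)\le1+D^3z\,2^{-j}(1+z)^D.$$
For $z\le(2^{\bar\mu}-1)/2$, this gives $a(z)\le o(1)z$. For larger $z$, it gives $a(z)\le(\log(1+z)-\bar\mu)_++o(1)$. Hence (9) holds with $\theta=0$.

These codes exist for all large $D$ and are admissible with $\Delta=h^{-1}(1-\bar\mu)$. Apply Lemma 5 and take the supremum over $\bar\mu$. ∎

### E. Extremal check nodes

For part (c), the dual of the CN code must attain $\kappa(1)$, and no such codes are known explicitly. We show that extremality alone forces admissibility when $R\le3/10$.

For a linear code $C$ of length $D$, let $C(T)$ be the subcode supported on the coordinate set $T$. Let $T_\xi$ contain each coordinate independently with probability $\xi$, and put
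$$\varphi(\xi)=D^{-1}\,\mathbb E\dim C(T_\xi).$$
The inequality in the next lemma comes from the work of Samorodnitsky and of Hązła, Samorodnitsky and Sberlo [12], [13]. A proof is included for completeness.

**Lemma 6.** *The function $\varphi$ is convex and $1$-Lipschitz, $\varphi(0)=0$, and $a(2^\xi-1)\le\varphi(\xi)$ for $0\le\xi\le1$.*

*Proof.* The set function $\dim C(T)$ is supermodular, vanishes on the empty set, and has increments in $\{0,1\}$. Its multilinear extension thus has first partial derivatives in $[0,1]$ and nonnegative second partial derivatives. This gives the first three claims.

Consider
$$F=\sum_{\mathbf c\in C}\prod_iz_i^{c_i}=\frac1{\#C^\perp}\sum_{\mathbf v\in C^\perp}\prod_i\big(1+(-1)^{v_i}z_i\big),\qquad z_i=2^{\xi_i}-1.$$
As a function of one variable, $F=P+Qz_i$ with $Q\ge0$. Setting $z_i=-1$ in the second expression shows that $P\ge Q$. Hence $\log F=\log(P-Q+Q2^{\xi_i})$ is convex in each $\xi_i\in[0,1]$. It is therefore at most the multilinear interpolation of its values at the vertices of the cube. Those values are $\dim C(T)$. ∎

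*Proof of Theorem 1(c).* The upper bound follows from (a), since $\kappa(1-R)\le\kappa(1)$.

For the lower bound, choose codes $L$ of length $D$, dimension $j$ and distance at least $d$, along a subsequence, such that
$$j/D\to\bar\mu,\qquad d/D\to\Delta,\qquad \bar\mu\Delta=\kappa(1)>0.$$
Replace every zero column of a generator matrix of $L$ by a nonzero column. This does not decrease the distance. The CN code $C=L^\perp$ then has minimum distance at least $2$.

*Step 1: subcodes have large support.* A subcode of $L$ with dimension $i\ge1$ and support size $n$ is an $[n,i,\ge d]$ code, and $n\ge d\to\infty$. By the definition of $\kappa(1)$, we have $id\le(\kappa(1)+o(1))n^2$, uniformly over subcodes. Therefore
$$n\ge(1-o(1))\,D\sqrt{i/j}. \tag{12}$$
Apply this to the subcode vanishing on $\lfloor cD\rfloor$ given coordinates, where $0<c<\bar\mu$. We get $(1-c)^2\ge1-c/\bar\mu$. Letting $c\to0$ shows that $\bar\mu\le1/2<1-R$.

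*Step 2: erasure correction.* Give each coordinate an independent exponential clock of rate $1$. Follow the subcode of $L$ that vanishes on all coordinates whose clocks have rung. It changes only when a clock in its support rings, and its dimension then drops by one. By (12), at dimension $i$ this happens at rate at least $(1-o(1))D\sqrt{i/j}$.

The time to reach dimension zero is thus stochastically dominated by a sum of independent exponential variables. This sum has variance $O(D^{-1}\log D)$ and mean
$$(1+o(1))\frac{\sqrt j}D\sum_{i=1}^j\frac1{\sqrt i}\le2\bar\mu+o(1).$$
Put $\xi_0=1-e^{-2\bar\mu}$. For fixed $\xi>\xi_0$, it follows that with probability $1-o(1)$ no nonzero word of $L$ vanishes on $T_\xi$. In that event $\dim C(T_\xi)=\#T_\xi-j$. The Lipschitz property now gives
$$\varphi(\xi)=\xi-\bar\mu+o(1)\quad\text{uniformly on }[\xi_0,1]. \tag{13}$$

*Step 3: the enumerator.* Put $\theta=1-\bar\mu/\xi_0$, which lies in $(0,1)$ because $\bar\mu\le1/2$. Let $\xi=\log(1+z)$. For $\xi\le\xi_0$, Lemma 6, convexity and (13) give
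$$a(z)\le(\theta+o(1))\log(1+z)\le\log(1+\theta z)+o(1)z.$$
For $\xi\ge\xi_0$, Lemma 6 and (13) give $a(z)\le\log(1+z)-\bar\mu+o(1)$. This proves (9).

It remains to check that $1+\theta<2^{1-\bar r}$. Since $R\le3/10$, we have $\bar r\le10\bar\mu/7$. With $\chi(v)=v/(1-e^{-2v})$, it suffices to show that
$$(2-\chi(v))\,2^{10v/7}<2\qquad(0<v\le1/2).$$
The function $\chi$ increases, and $\chi(v)-v=v/(e^{2v}-1)$ decreases. Thus $\chi'\le1$ and $2-\chi\ge2-\chi(1/2)>1.2$. The logarithmic derivative of the left side is therefore at least $\frac{10}7\ln2-\frac1{1.2}>0$. At $v=1/2$, the left side is less than $1.21\cdot1.641<2$.

The sequence is admissible, and Lemma 5 gives the exponent $\Lambda\bar\mu\Delta=\Lambda\kappa(1)$ along it. ∎

## V. Examples

Numerically, $v\,h^{-1}(1-v)$ has maximum $0.0585\ldots$, attained near $v=0.38$. The first linear programming bound [14] limits the asymptotic rate at relative distance $\Delta\le1/2$ to $h(\frac12-\sqrt{\Delta(1-\Delta)})$. Maximizing the product with $\Delta$ numerically gives $\kappa(1)<0.094$.

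The examples of [5] have $R=1/2$, for which $\delta\approx0.1100$ and $\Lambda\approx0.717$. For all sufficiently large $D$, Theorem 1 gives
$$2^{-0.068D^2}\le g_D\le2^{-0.041D^2}.$$

For $R=1/4$, part (c) applies, and the limit superior is exactly $\Lambda\kappa(1)$ with $\Lambda\approx1.078$. It exceeds the value obtained with random CN codes if and only if $\kappa(1)>\kappa_{\rm GV}(1)$. Improving that exponent would therefore require binary linear codes that asymptotically beat the GV bound.

These statements are asymptotic in $D$. They give no estimate for component codes as short as those in [5].

## VI. Conclusion

At a fixed design rate, the ensemble relative minimum distance of unstructured D-GLDPC codes of degree $D$ can be brought within $2^{-\Theta(D^2)}$ of the GV bound, and no closer. One factor of $D$ comes from the column weights of the VN encoders, and the other from the dual distance of the CN codes. For $R\le3/10$, the limit superior of the normalized exponent is $\Lambda\kappa(1)$. Whether the bound of Theorem 1(a) is attained at higher rates remains open.
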